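# ADAPTIVE LOCAL HYPOTHESIS TESTING ON THIN WINDOWS

Claude

*Autonomous unpublished manuscript*

*A smooth signal is observed in white noise on the $d$-dimensional torus, and we test whether it vanishes on a homogeneous window, such as a short interval, a curve or a Cantor set. Data from outside the window may be used, but the level must hold over a Besov ball with $p_0\ge2$ and $s_0p_0>d$. We find the minimax separation rate in average power against each smoother ball with $p\ge p_0$. On windows of codimension $0<\nu<d$ this rate has an elbow, unknown smoothness costs a power of the noise level, and tests with convex acceptance regions lose a further power. On these windows a single test attains the lower bound, with no log-log factor, over a range of smoothness bounded away from that of the null. For $p_0=2$ the range may include $1\le p<2$.*

*Key words: adaptive testing, Besov spaces, composite null hypothesis, local signal detection, lower bounds, wavelets.*

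*Mathematics Subject Classification: primary 62G10, secondary 62G20.*

## 1. Introduction

Suppose that we observe

$$dY(x)=f(x)\,dx+\varepsilon\,dW(x),\qquad x\in[0,1)^d,\tag{1}$$

where $dW$ is standard white noise and the signal $f$ is periodic. We ask whether $f$ vanishes on a given set $\Omega$, called the *window*.

When $\Omega$ is the whole cube, the minimax rates are due to Ingster (see [9]) and to Lepski & Spokoiny [12]. Spokoiny [15] proved that adaptation to unknown smoothness costs a log-log factor. Abramovich & Heller [1] studied an interval of length $\Delta\to0$ and measured the signal by its average power there. They obtained a nonparametric rate for long intervals, the classical rate $\varepsilon^2/\Delta$ for shorter ones, and no vanishing rate when $\Delta=O(\varepsilon^2)$. Their adaptive test again loses at most a log-log factor.

The tests in [1] discard the data outside the window, where nothing is assumed about $f$. If the signal is also smooth there, those data are informative. However, the null hypothesis is then composite, and the *level* of a test depends on smoothness. An adaptive test has to keep its level over the roughest class under consideration. We determine how far local testing can be improved under this constraint.

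For a window consisting of one point, the results of Low [13] and Cai & Low [4] show that the rough class dictates the rate. Armstrong [2] recovered adaptation at a point from sign or shape restrictions. A rough null also rules out adaptation in the heteroskedasticity problem of Kotekal & Kundu [10]. Chen & Gao [5] found estimation rates for integrals over submanifolds when the smoothness is known. Comminges & Dalalyan [6] tested whether a quadratic functional vanishes. They used one smoothness class for both hypotheses and a functional diagonal in the axes of that class, and they left adaptation open.

We find that windows between a point and the whole cube allow *partial* adaptation. Let $\Omega$ have codimension $0<\nu<d$, and consider Hölder–Zygmund smoothness $s_0$ under the null and $s>s_0$ under the alternative. The optimal rate for the average power is $\varepsilon^\rho$, where

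$$\frac4\rho=2+\frac{\nu}{2s_0}+\max\Big\{\frac{\nu}{2s_0},\frac d{2s}\Big\}.\tag{2}$$

Extra smoothness therefore helps up to $s=ds_0/\nu$ and no further. One test attains (2) for all $s$ in any compact subinterval of $(s_0,\infty)$, with no log-log factor. For a smooth curve in the plane, with $s_0=1$ and $s=2$, the exact rates are as follows.

| Problem | Rate |
|---|---|
| Smoothness 2 under both hypotheses | $\varepsilon^{16/11}$ |
| Level over smoothness 1, power over smoothness 2 | $\varepsilon^{16/12}$ |
| The same, for tests with convex acceptance regions | $\varepsilon^{16/13}$ |
| Smoothness 1 under both hypotheses | $\varepsilon^{16/14}$ |

The reason is that a rough null signal can imitate a smooth alternative by cutting a narrow notch along $\Omega$. Each piece of the notch is too small to be seen. Its sign, however, is opposite to that of the surrounding signal, and this correlation accumulates along the window. An indefinite quadratic form can use the correlation fully, whereas a sum of squares cannot.

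Section 2 states the problem, the rates and the tests. Section 3 discusses their scope. The proofs are collected in the Appendix.

## 2. Local Testing with Outside Data

**2.1. The testing problem.** A window is a probability measure $\mu$ on the torus, with support $\Omega$. The average power of $f$ is

$$\gamma(f)=\|f\|_\mu^2=\int f^2\,d\mu .$$

Let $N_l$ be the number of half-open dyadic cubes of side $2^{-l}$ that meet $\Omega$, and put

$$\Delta_l=N_l2^{-ld},\qquad \varepsilon_l^2=\varepsilon^2/\Delta_l .$$

Thus $\Delta_l$ is the volume of the window at resolution $l$. It satisfies $\Delta_0=1$ and $2^{-d}\Delta_l\le\Delta_{l+1}\le\Delta_l$. Throughout, the window is *homogeneous*: for some $K\ge1$, with balls taken in the sup metric,

$$K^{-1}\le N_l\,\mu(B(x,2^{-l}))\le K,\qquad x\in\Omega,\ l\ge0.\tag{3}$$

The uniform distribution on an interval satisfies (3) with an absolute constant $K$.

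Fix $s_{\max}$ and a periodized orthonormal basis $\{\psi_I\}$ of continuous, compactly supported wavelets with $m>s_{\max}$ vanishing moments. We include the constant function in level $0$. Let $w_I$ and $Y_I$ be the true and empirical coefficients, and let $w_{(l)}$ be the vector of the $w_I$ on level $l$. For $\theta=(s,p,q,M)$ with $1\le p,q\le\infty$, set $\bar s=s+d/2-d/p$ and define the Besov ball

$$\mathcal B(\theta)=\{f:\|f\|_\theta\le M\},\qquad \|f\|_\theta=\big\|\big(2^{l\bar s}\|w_{(l)}\|_p\big)_{l\ge0}\big\|_q .$$

All our balls have $sp>d$, so their elements are continuous.

Fix $\theta_0=(s_0,p_0,q_0,M_0)$ with $2\le p_0\le\infty$ and $d/p_0<s_0\le s_{\max}$. We test

$$H_0:\ f\in\mathcal B(\theta_0),\ \gamma(f)=0\qquad\text{against}\qquad H_1:\ f\in\mathcal B(\theta),\ \gamma(f)\ge\gamma .\tag{4}$$

Fix $\alpha,\beta>0$ with $\alpha+\beta<1$. For a test $\phi$, let $\gamma(\phi,\theta)$ be the infimum of those $\gamma>0$ for which $P_f(\phi=0)\le\beta$ throughout $H_1$. Let $\gamma^*(\theta_0,\theta)$ be the infimum of $\gamma(\phi,\theta)$ over all tests of level $\alpha$ on $H_0$.

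Known smoothness corresponds to $\theta_0=\theta$. No test that is valid over a range of parameters containing $\theta_0$ can beat $\gamma^*(\theta_0,\theta)$ at $\theta$.

Constants $c,C$, and those implicit in $\asymp$, may depend on $d,K,s_0,p_0,s_{\max},\alpha,\beta$ and the wavelets. Any further dependence is stated.

**2.2. Minimax rate.** Put

$$b_\theta(l)=M2^{-ls}\Delta_l^{-1/p},\qquad b_0=b_{\theta_0}.$$

**Theorem 2.1.** *Let $s_0\le s\le s_{\max}$, $p\ge p_0$ and $M\le M_0$. For every homogeneous window and every $\varepsilon>0$,*

$$\gamma^*(\theta_0,\theta)\asymp M^2\wedge\inf_{0\le j\le k}\Big\{b_\theta(j)^2+b_0(k)^2+\frac{\varepsilon^2}{\Delta_k}+\varepsilon^2\Big(\frac{2^{jd}}{\Delta_k}\Big)^{1/2}\Big\}.\tag{5}$$

The first consequence concerns the windows of [1].

**Corollary 2.1.** *In Theorem 2.1 let $d=1$, $\varepsilon\le1$, and let $\mu$ be uniform on an interval of length $\Delta$. Then, with constants depending also on $M,M_0$,*

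$$\gamma^*(\theta_0,\theta)\asymp\begin{cases}\varepsilon^{8s/(4s+1)}\Delta^{-(2s+2/p)/(4s+1)},&\varepsilon\le\Delta^{\bar s},\\ \varepsilon^2/\Delta,&\Delta^{\bar s}\le\varepsilon\le\Delta^{\bar s_0},\\ \varepsilon^{2-1/\bar s_0},&\varepsilon\ge\Delta^{\bar s_0}.\end{cases}$$

With outside data, then, no interval is too short. If the smoothness is known, the classical regime shrinks to a single point. Otherwise the classical rate cannot be improved anywhere in the middle range.

**Remark 2.1.** For $p=2$ the first line agrees with Theorem 2.1 of [1]. For $p>2$ it is smaller than the rate stated there. This difference does not come from outside data: rescaling the interval multiplies the Besov seminorm by $\Delta^{\bar s}$, whereas [1] uses $\Delta^s$ when $p>2$.

We now turn to thin windows. For $0<\nu<d$ put

$$t_0=2(s_0-\nu/p_0),\qquad k_\varepsilon=\Big\lceil\frac{2\log_2(1/\varepsilon)}{t_0+\nu}\Big\rceil .$$

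We say that a homogeneous window, possibly depending on $\varepsilon$, has *codimension $\nu$* if

$$K^{-1}\le2^{l\nu}\Delta_l\le K,\qquad 0\le l\le k_\varepsilon.\tag{6}$$

Examples are the normalized surface measure of a compact smooth submanifold and the Cantor measure. So are the uniform distributions on the $\delta$-neighborhoods of their supports, for $\delta\le2^{-k_\varepsilon}$.

**Corollary 2.2.** *In Theorem 2.1 assume (6) and $\varepsilon\le1$, and put $t=2(s-\nu/p)$. Then, with constants depending also on $M_0$ and a lower bound for $M$,*

$$\gamma^*(\theta_0,\theta)\asymp\varepsilon^\rho,\qquad \frac4\rho=2+\frac\nu{t_0}+\max\Big\{\frac\nu{t_0},\frac dt\Big\}.\tag{7}$$

For known smoothness, (7) gives $4/\rho=2+(d+\nu)/t$. Adaptation therefore costs a power of $\varepsilon$ whenever $t>t_0$.

**2.3. Nonadaptive tests.** Let $\mathcal J_l$ index the wavelets of level $l$ whose supports meet $\Omega$. For $A\subseteq\bigcup_{l<k}\mathcal J_l$ put

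$$\hat f_k=\sum_{l<k}\sum_{I\in\mathcal J_l}Y_I\psi_I,\qquad \hat f_A=\sum_{I\in A}Y_I\psi_I,\qquad V(A)=\varepsilon^2\sum_{I\in A}\|\psi_I\|_\mu^2 .$$

Define

$$T(A,k)=\|\hat f_k\|_\mu^2-\|\hat f_k-\hat f_A\|_\mu^2-V(A),\qquad \tau(A,k)=b_0(k)^2+\varepsilon_k^2+\varepsilon_k\sqrt{V(A)},$$

and, for a sufficiently large constant $C_1$,

$$\phi(A,k)=\mathbf 1\{T(A,k)>C_1\tau(A,k)\}.\tag{8}$$

Subtracting the second square removes the noisiest part of the first. It can only lower the mean of the centered statistic, so (8) is valid for every fixed $A$. The infimum in (5) is attained, up to a constant, with $A=\bigcup_{l<j}\mathcal J_l$. Products of estimates at unequal resolutions are familiar from functional estimation; see Robins *et al.* [14].

The negative part of $T$ is necessary. Call a non-randomized test *convex* if it accepts on a convex set of sample paths. This class contains the tests based on sums of squares of linear statistics, such as that in Remark 2.1 of [1], and their Bonferroni combinations. For a simple null in a finite-dimensional Gaussian shift model, convex tests form a complete class (Birnbaum [3]).

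**Theorem 2.2.** *Under the conditions of Theorem 2.1, and if $2\alpha+\beta<1$, the infimum of $\gamma(\phi,\theta)$ over convex tests of level $\alpha$ is of order*

$$M^2\wedge\inf_{0\le j\le k}\big\{b_\theta(j)^2+b_0(k)^2+\varepsilon_k^2\sqrt{N_j}\big\}.\tag{9}$$

*Under the conditions of Corollary 2.2 this is of order $\varepsilon^{\rho_c}$, where $4/\rho_c=2+2\nu/t_0+(d-\nu)/t$. In particular, $\rho_c<\rho$ whenever $t>t_0$.*

**2.4. Adaptive minimax test.** Assume (6) and fix $\eta>0$. Let $\mathcal T$ consist of all $\theta$ with $s\le s_{\max}$ and $\eta\le M\le M_0$ that fall under one of two cases.

- (a) $p\ge p_0$ and $s\ge s_0+\eta$. Here put $r=2$ and $t=2(s-\nu/p)$.
- (b) $p_0=2$, $1\le p<2$ and $\bar s\ge s_0+\eta$. Here put $r=\max(p,\nu/s_0)<2$ and $t=r\bar s-\nu$.

In both cases $t\ge\eta$. Define

$$\rho_0=\frac4{2+(d+\nu)/t_0},\qquad\rho_1=\frac{2t_0}{t_0+\nu},\qquad\rho_2=\frac{4+(2-r)d/t}{2+\nu/t_0+d/t},$$

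and $\rho(\theta)=\min(\rho_1,\rho_2)$. In case (a) this is the exponent in (7).

For a candidate rate $g\in[\varepsilon^{\rho_1},\varepsilon^{\rho_0}]$, define real numbers $0\le j(g)\le k(g)\le k_\varepsilon$ by

$$2^{-k(g)t_0}=g,\qquad \varepsilon^42^{j(g)d+k(g)\nu}=g^2.\tag{10}$$

By adding artificial noise we can turn (1) into three independent copies with noise level $\sqrt3\varepsilon$. This affects only constants, so we call the copies $Y',Y'',Y$ and write $\varepsilon$ for their noise level. The test has three steps.

1. Put $\sigma_l=\varepsilon_l^2\sqrt{N_l}$ and compute
$$\hat E_l=\varepsilon_l^2\sum_{I\in\mathcal J_l}\big(1-\sqrt2\,e^{-(Y'_I)^2/(2\varepsilon^2)}\big).$$
Let $\hat g$ be the smallest number $g=2^i\varepsilon^{\rho_1}\le\varepsilon^{\rho_0}$, $i=0,1,\dots$, such that $\hat E_l\le g+k_\varepsilon\sigma_l$ for all integers $l\in[j(g),k(g))$. Accept if there is none. Write $\hat\jmath=j(\hat g)$ and $\hat k=\lceil k(\hat g)\rceil$.

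2. Let $A$ contain all of $\mathcal J_l$ for $l<\hat\jmath$. For $\hat\jmath\le l<\hat k$, let it contain those $I\in\mathcal J_l$ with $|Y''_I|>\varepsilon\lambda_l$, where $\lambda_l=4\sqrt{d(l-\hat\jmath+1)}$.

3. Apply $\phi(A,\hat k)$ to $Y$.

Finally, let $\phi^a$ reject when the conditional probability of rejection, given the original data, exceeds $1/2$. This test is non-randomized. Step 1 is a version of Lepski's rule [11], the thresholds follow Spokoiny [15], and choosing a test on independent data goes back to Cox [7].

**Theorem 2.3.** *There are $c,C,\varepsilon_*>0$, depending also on $\nu,\eta,M_0$, such that the following hold for $\varepsilon<\varepsilon_*$ and every homogeneous window of codimension $\nu\in(0,d)$.*

(i) *$\gamma^*(\theta_0,\theta)\ge c\,\varepsilon^{\rho(\theta)}$ for every $\theta\in\mathcal T$.*

(ii) *The test $\phi^a$ has level $\alpha$ on $H_0$, and $\gamma(\phi^a,\theta)\le C\varepsilon^{\rho(\theta)}$ for every $\theta\in\mathcal T$.*

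Thus $\phi^a$ is as good, up to a constant, as a test of $H_0$ that is told $\theta$. Every ball with $\theta\in\mathcal T$ lies in $\mathcal B(s_0,p_0,\infty,2^dM_0)$. Hence the same rates hold if the level is also required over all these balls.

## 3. Concluding Remarks and Discussion

On the whole cube the null is simple, and adaptation costs a log-log factor because many resolutions must be tried. On a thin window, protecting the level already costs a power of $\varepsilon$. At that larger separation a suitable resolution can be estimated from the data, and no multiplicity correction remains.

All rates here are exact up to constants, which we have not determined. We have not treated inhomogeneous windows, null balls with $p_0<2$, or alternatives with $p<p_0$ when $p_0>2$.

## 4. Appendix

**4.1. Auxiliary lemmas.** We use standard properties of wavelets (see [8], Chapter 4). On level $l$, both wavelets and scaling functions are bounded by $C2^{ld/2}$, and their supports have diameter at most $C2^{-l}$ and bounded overlap. At most $CN_l$ of them meet $\Omega$. By (3) and a covering argument, every ball of radius $C2^{-l}$ has $\mu$-mass at most $C'/N_l$.

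Let $P_k$ be the projection onto the levels below $k$, with $P_0=0$. Let $P_A$ be the projection onto the wavelets indexed by $A$.

**Lemma 4.1.** *For all coefficients $w_I$ and all $h\in L_2$,*

$$\Big\|\sum_{I\in\mathcal J_l}w_I\psi_I\Big\|_\mu^2\le\frac C{\Delta_l}\sum_{I\in\mathcal J_l}w_I^2,\qquad\|P_kh\|_\mu^2\le\frac C{\Delta_k}\|h\|_2^2.\tag{11}$$

*If $s\ge s_0$, $p\ge p_0$ and $f\in\mathcal B(\theta)$, then*

$$\Delta_l^{-1}\sum_{I\in\mathcal J_l}w_I^2\le Cb_\theta(l)^2,\qquad\|f-P_jf\|_\mu\le Cb_\theta(j).\tag{12}$$

*Proof.* We have $\|\psi_I\|_\mu^2\le C2^{ld}/N_l=C/\Delta_l$, and bounded overlap gives the first part of (11). The same argument in the orthonormal basis of scaling functions gives the second.

Hölder's inequality and $|\mathcal J_l|\le CN_l$ give the first part of (12). The wavelet series converges uniformly, and

$$2^{-s}\le b_\theta(l+1)/b_\theta(l)\le2^{-(s_0-d/p_0)}<1.\tag{13}$$

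Summing over $l\ge j$ gives the second part. □

**Lemma 4.2.** *If $C_1$ is large enough, then for all fixed $A,k$ the test (8) has level $\alpha/2$ on $H_0$. For every $\delta>0$ there is $C_\delta$ such that it rejects with probability at least $1-\delta$ whenever*

$$\gamma(f)\ge C_\delta\big\{\tau(A,k)+\|f-P_kf\|_\mu^2+\|P_kf-P_Af\|_\mu^2\big\}.$$

*Proof.* Put $X=\|P_kf\|_\mu$ and $D=\|P_kf-P_Af\|_\mu$. Then $E_fT=X^2-D^2$.

Let $G$ be the Gram matrix in $L_2(\mu)$ of the wavelets used in $\hat f_k$, and let $w$ be the corresponding vector of coefficients. By (11), $\|G\|\le C/\Delta_k$. Let $\Pi$ be the coordinate projection onto $A$, and let $\Pi'$ be its complement. The quadratic form in $T$ has matrix

$$Q=G-\Pi'G\Pi'=G\Pi+\Pi G\Pi'.$$

Hence $\|Q\|_{HS}^2\le4\|G\|\operatorname{tr}(\Pi G\Pi)$ and $|Qw|\le\|G\|^{1/2}(X+D)$. It follows that

$$\operatorname{Var}_fT=2\varepsilon^4\|Q\|_{HS}^2+4\varepsilon^2|Qw|^2\le C\varepsilon_k^2\{V(A)+X^2+D^2\}.$$

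By Chebyshev's inequality, with probability at least $1-\delta$,

$$|T-(X^2-D^2)|\le\tfrac12(X^2+D^2)+C'_\delta\big(\varepsilon_k^2+\varepsilon_k\sqrt{V(A)}\big).$$

On this event

$$\tfrac12X^2-\tfrac32D^2-C'_\delta\tau\le T\le\tfrac32X^2+C'_\delta\tau .$$

Under $H_0$ we have $X=\|f-P_kf\|_\mu\le Cb_0(k)$, which gives the level. In general $X^2\ge\gamma(f)/2-\|f-P_kf\|_\mu^2$, which gives the power. □

The lower bounds combine random-sign priors, as in [9, 12], with a notch along the window. Fix integers $0\le j\le k$, and take a maximal $2^{-j}$-separated set $x_1,\dots,x_n$ in $\Omega$. By (3), $n\asymp N_j$.

Choose smooth bumps $0\le\zeta_i\le1$ that equal one on $B(x_i,2^{-j-2})$ and are supported in the disjoint balls $B(x_i,2^{-j}/3)$. By mollifying an indicator, choose $0\le\chi\le1$ that equals one on $\Omega$ and is supported in its $2^{-k}$-neighborhood. We can arrange that derivatives of order $e\le m$ are bounded by $C2^{je}$ for the bumps and by $C2^{ke}$ for $\chi$.

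For $a>0$ and $\xi\in\{-1,0,1\}^n$ put

$$f_\xi=a\sum_i\xi_i\zeta_i,\qquad\omega=n^{-1}\sum_i|\xi_i| .$$

The notched signal $(1-\chi)f_\xi$ vanishes on $\Omega$.

**Lemma 4.3.** *The support of $\chi\zeta_i$ has volume at most $C\Delta_k/N_j$. Moreover, for $p\ge1$ and $s_0\le s\le s_{\max}$,*

$$\gamma(f_\xi)\ge ca^2\omega,\qquad\frac{\|f_\xi\|_\theta}M\le\frac{Ca\,\omega^{1/p}}{b_\theta(j)},\qquad\frac{\|(1-\chi)f_\xi\|_{\theta_0}}{M_0}\le\frac{Ca\,\omega^{1/p_0}}{b_0(k)}.\tag{14}$$

*Proof.* Take a maximal $3\cdot2^{-k}$-separated subset of $\Omega\cap B(x_i,2^{1-j})$. The balls of radius $2^{-k}$ about its points are disjoint. Each has mass at least $1/(KN_k)$, and their total mass is at most $C/N_j$. So there are at most $CN_k/N_j$ points. The balls of radius $4\cdot2^{-k}$ about them cover the support of $\chi\zeta_i$, which proves the volume bound.

The bound on $\gamma(f_\xi)$ follows from (3) at level $j+2$.

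For a smooth function $h$ with coefficients $w_{(l)}$, Hölder's inequality gives $2^{l(d/2-d/p)}\|w_{(l)}\|_p\le C\|h\|_p$. For $l\ge1$, vanishing moments and local polynomial approximation also bound the left side by $C2^{-lm}\|\nabla^mh\|_p$. Suppose that $h$ has support of volume $v$, that $|h|\le a$, and that $|\nabla^mh|\le Ca2^{km}$. Using the first bound for $l\le k$ and the second for $l>k$, we obtain $\|h\|_\theta\le Ca2^{ks}v^{1/p}$.

Apply this to $f_\xi$, with $j$ in place of $k$ and $v\le C\omega\Delta_j$. Apply it also to $\chi f_\xi$, with $v\le C\omega\Delta_k$. Since $b_0(j)\ge b_0(k)$, (14) follows. □

**Lemma 4.4.** *Let the $\xi_i$ be independent, with $P(\xi_i=1)=P(\xi_i=-1)=\pi/2$, where $0<\pi\le1$. Let $\bar P_1$ and $\bar P_0$ be the resulting mixtures of the laws of (1) with signals $f_\xi$ and $(1-\chi)f_\xi$. Put $z=a^22^{-jd}/\varepsilon^2$. Then*

$$\mathrm{TV}(\bar P_0,\bar P_1)^2\le Ca^2/\varepsilon_k^2,$$

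*and if $z\le1$, then also*

$$\mathrm{TV}(\bar P_0,\bar P_1)^2\le C\pi^2z\,a^2/\varepsilon_k^2 .$$

*Proof.* Both mixtures are products over the disjoint balls. Hence $\mathrm{TV}^2\le\sum_iH_i^2$, where $H_i$ is the $L_2$ distance between the square roots of the densities on the $i$th ball.

Put $u_i=a\zeta_i/\varepsilon$ and $v_i=(1-\chi)u_i$. Then

$$\|v_i\|_2^2\le\|u_i\|_2^2\le z,\qquad\sum_i\|u_i-v_i\|_2^2\le Ca^2/\varepsilon_k^2 .$$

Convexity of the squared Hellinger distance gives $H_i^2\le\|u_i-v_i\|_2^2/4$, which proves the first bound.

Now let $z\le1$ and drop the index $i$. Relative to pure noise, the two densities are $1-\pi+\pi L_u$ and $1-\pi+\pi L_v$, where

$$L_u=e^{-\|u\|_2^2/2}\cosh\Big(\varepsilon^{-1}\!\int u\,dY\Big),\qquad E_0L_uL_v=\cosh\langle u,v\rangle .$$

Both densities are at least $e^{-1/2}$. Therefore

$$H^2\le\pi^2E_0(L_u-L_v)^2=\pi^2\sum_{\ell=2,4,\dots}\frac{\|u^{\otimes\ell}-v^{\otimes\ell}\|_2^2}{\ell!}\le\pi^2\|u-v\|_2^2\sum_{\ell\ge2}\frac{\ell^2z^{\ell-1}}{\ell!}.$$

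The last sum is at most $Cz$. Summing over $i$ completes the proof. □

**4.2. Proof of Theorem 2.1.** By (12) with $j=0$, $\gamma(f)\le CM^2$ on $\mathcal B(\theta)$, so $\gamma^*\le CM^2$. For $j\le k$ take $A=\bigcup_{l<j}\mathcal J_l$. Then

$$V(A)\le C\varepsilon^2\sum_{l<j}N_l/\Delta_l\le C\varepsilon^22^{jd}.$$

Both approximation errors in Lemma 4.2 are at most $Cb_\theta(j)^2$. This proves the upper bound.

Suppose now that a test of level $\alpha$ has Type II error at most $\beta$ at separation $\gamma$. Take $\pi=1$, $a^2=C'\gamma$ and $\bar a=C''a$, with $C',C''$ large. If $\bar a>M$, then $\gamma\ge cM^2$ and we are done.

Otherwise let $j$ and $k$ be the largest levels with $b_\theta(j)\ge\bar a$ and $b_0(k)\ge\bar a$. Since $b_\theta\le b_0$, we have $j\le k$. By (13),

$$b_\theta(j)^2+b_0(k)^2\le C\gamma.\tag{15}$$

By (14), every $f_\xi$ belongs to $H_1$, and both $(1-\chi)f_\xi$ and $2(1-\chi)f_\xi$ belong to $H_0$. Lemma 4.4 then gives

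$$(1-\alpha-\beta)^2\le C\frac{a^2}{\varepsilon_k^2}\min\Big(1,\frac{a^22^{-jd}}{\varepsilon^2}\Big).$$

Thus $\varepsilon_k^2\le C\gamma$ and $\varepsilon_k\varepsilon2^{jd/2}\le C\gamma$. Together with (15), this is the lower bound. □

**4.3. Proofs of the corollaries.** For an interval, $\Delta_l\asymp\Delta+2^{-l}$.

Let $\varepsilon\ge\Delta^{\bar s_0}$ and put $h=\varepsilon^{1/\bar s_0}\ge\Delta$. The choice $2^{-j}=2^{-k}\asymp h$ in (5) gives $C\varepsilon^2/h$. Conversely, $b_0(k)^2\ge c\varepsilon^2/h$ when $2^{-k}\ge h$, and $\varepsilon_k^2\ge c\varepsilon^2/h$ otherwise.

Let $\varepsilon\le\Delta^{\bar s_0}$. The same dichotomy at $2^{-k}=\Delta$ gives the lower bound $c\varepsilon^2/\Delta$. For $y=2^j\Delta\ge1$, the infimum over $k$ in (5) is of order

$$\Delta^{-1}\big(\Delta^{2\bar s}y^{-2s}+\varepsilon^2\sqrt y\big).$$

Levels with $y<1$ have $b_\theta(j)^2\ge c\Delta^{2\bar s-1}$, so they do not improve on $y\asymp1$. Minimizing over $y\ge1$ proves Corollary 2.1.

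Under (6) we may restrict (5) to $k\le k_\varepsilon$. Indeed, truncating both levels at $k_\varepsilon$ does not increase the noise terms, and for $k>k_\varepsilon$ we have $b_\theta(k_\varepsilon)^2\le b_0(k_\varepsilon)^2\le C\varepsilon_k^2$. In the restricted range the expression in braces is of order

$$2^{-jt}+2^{-kt_0}+\varepsilon^22^{k\nu}+\varepsilon^22^{(jd+k\nu)/2}.$$

The noise terms increase with $j$ and $k$. So, to reach order $g$, it is best to take $2^{-jt}\asymp2^{-kt_0}\asymp g$, which allows $j\le k$ because $t\ge t_0$. The remaining requirements are $g^{1+\nu/t_0}\ge c\varepsilon^2$ and $g^{2+\nu/t_0+d/t}\ge c\varepsilon^4$. This proves Corollary 2.2. □

**4.4. Proof of Theorem 2.2.** Given a convex test that succeeds at separation $\gamma$, choose $a,j,k$ as in Section 4.2. With the same noise, the path with signal $f_\xi$ is the midpoint of the paths with signals $2(1-\chi)f_\xi$ and $2\chi f_\xi$. If both of these are accepted, so is their midpoint. Hence

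$$1-\beta\le\alpha+P_{2\chi f_\xi}(\phi=1).$$

Averaging over $\xi$ shows that the mixture of the laws $P_{2\chi f_\xi}$ is at total variation distance at least $1-2\alpha-\beta$ from pure noise. By Lemma 4.3, the second moment of its likelihood ratio is

$$\prod_i\cosh\big(\|2a\chi\zeta_i/\varepsilon\|_2^2\big)\le\exp\big\{Ca^4/(N_j\varepsilon_k^4)\big\}.$$

Therefore $\varepsilon_k^2\sqrt{N_j}\le C\gamma$. With (15), this is the lower bound.

For the upper bound, the test that always accepts gives $CM^2$. Next, let $\Gamma$ be the orthogonal projection in $L_2(\mu)$ onto the range of $P_j$. Its rank is at most $CN_j$. Put

$$U=\|\Gamma\hat f_k\|_\mu^2-E_0\|\Gamma\hat f_k\|_\mu^2,\qquad X=\|\Gamma P_kf\|_\mu .$$

By (11), $E_fU=X^2$ and $\operatorname{Var}_fU\le C(\varepsilon_k^2X^2+\varepsilon_k^4N_j)$. By (12), $X\le Cb_0(k)$ under $H_0$, and $X\ge\|f\|_\mu-Cb_\theta(j)$ on $\mathcal B(\theta)$. Chebyshev's inequality shows that the convex test

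$$\mathbf 1\big\{U>C\big(b_0(k)^2+\varepsilon_k^2\sqrt{N_j}\big)\big\}$$

attains the expression in braces in (9).

Under (6) the noise term is of order $\varepsilon^22^{k\nu+j(d-\nu)/2}$, and the calculation of Section 4.3 gives $\rho_c$. □

**4.5. Proof of Theorem 2.3.** All estimates below are uniform over $\mathcal T$. We first check that

$$\rho(\theta)\ge\rho_0+c.\tag{16}$$

We have $\rho_1>\rho_0$ because $\nu<d$. Also,

$$(\rho_2-\rho_0)\Big(2+\frac\nu{t_0}+\frac dt\Big)=\frac dt\Big\{2-r+\rho_0\frac{t-t_0}{t_0}\Big\}.$$

In case (a), $r=2$ and $t-t_0\ge2\eta$. In case (b), $t-t_0\ge\eta-(2-r)s_0$ and $\rho_0s_0/t_0=\rho_0/\rho_1<1$. In both cases the braces contain at least $\rho_0\eta/t_0$, which proves (16).

By (10), $2^{(k(g)-j(g))d}=(\varepsilon^{\rho_0}/g)^{4/\rho_0}$. So for small $\varepsilon$,

$$2^{k(g)-j(g)}\ge\varepsilon^{-c}\qquad\text{if }\varepsilon^{\rho_1}\le g\le C\varepsilon^{\rho(\theta)}.\tag{17}$$

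It also follows from (10) that

$$\varepsilon^{2-r}2^{-j(g)t}\le g\qquad\text{if }g\ge\varepsilon^{\rho_2},\tag{18}$$

with equality at $g=\varepsilon^{\rho_2}$.

*Lower bound.* Case (a) is Corollary 2.2, so consider case (b). Let $c_0$ be a small constant. First take $j=0$, $k=k_\varepsilon$, $\pi=1$ and $a=c_0\varepsilon^{\rho_1/2}$. Since $b_0(k)^2\asymp\varepsilon_k^2\asymp\varepsilon^{\rho_1}$, Lemmas 4.3 and 4.4 give $\gamma^*\ge c\varepsilon^{\rho_1}$.

It remains to treat $\rho_2<\rho_1$. The exponent $\rho_2$ is a weighted mean of $2-r$ and $4/(2+\nu/t_0)>\rho_1$. Hence $2-r<\rho_1=2-\nu/s_0$, and so $r=p$. Put $g=\varepsilon^{\rho_2}$ and

$$j=\lfloor j(g)\rfloor,\quad k=\lfloor k(g)\rfloor,\quad a=c_0\varepsilon2^{j(g)d/2},\quad\pi=g\varepsilon^{-2}2^{-j(g)d}.$$

Then $\pi=\varepsilon^2g^{-1-\nu/t_0}\le1$, $\pi a^2=c_0^2g$ and $z\le1$. By (17),

$$\pi n\asymp2^{j(d-\nu)/2+(k-j)\nu/2}\to\infty,$$

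so $\pi/2\le\omega\le2\pi$ with probability tending to one. By (18) and (10),

$$\frac{a^p\pi}{b_\theta(j)^p}\asymp c_0^p\,g\,\varepsilon^{p-2}2^{jt}\asymp c_0^p,\qquad\frac{a^2\pi}{b_0(k)^2}\asymp c_0^2 .$$

Thus, by (14), with probability tending to one we have $f_\xi\in\mathcal B(\theta)$ and $\gamma(f_\xi)\ge cc_0^2g$, while $(1-\chi)f_\xi$ belongs to $H_0$. Lemma 4.4 gives

$$\mathrm{TV}(\bar P_0,\bar P_1)^2\le C\frac{\pi^2a^42^{-jd}}{\varepsilon^2\varepsilon_k^2}\le Cc_0^4 .$$

At separation $cc_0^2g$, the two maximal errors of any test therefore sum to at least $1-Cc_0^2-o(1)$. This exceeds $\alpha+\beta$ for small $c_0$ and $\varepsilon$, which proves (i).

*Level.* Given $Y'$ and $Y''$, the set $A$ and the level $\hat k$ are fixed. By Lemma 4.2, the three-step test has level $\alpha/2$. Passing to $\phi^a$ at most doubles each error probability, by Markov's inequality. It remains to bound the Type II error of the three-step test by $\beta/2$.

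*Power: the first step.* Let $f\in\mathcal B(\theta)$. The mean of $\hat E_l$ is

$$E_l=\varepsilon_l^2\sum_{I\in\mathcal J_l}\big(1-e^{-w_I^2/(4\varepsilon^2)}\big)\asymp\Delta_l^{-1}\sum_{I\in\mathcal J_l}\min(w_I^2,\varepsilon^2).$$

Its variance is at most $C\sigma_l^2$, since the summands are independent and bounded. So with probability at least $1-C/k_\varepsilon$,

$$|\hat E_l-E_l|\le k_\varepsilon\sigma_l\qquad\text{for all }l\le k_\varepsilon .$$

Fix a value of $Y'$ in this event.

For some $C_2\ge1$ we have $E_l\le C_2\varepsilon^{2-r}2^{-lt}$ for all $l\le k_\varepsilon$. In case (a) this is (12). In case (b) it follows from $\min(w^2,\varepsilon^2)\le\varepsilon^{2-r}|w|^r$ and $\|w_{(l)}\|_r\le\|w_{(l)}\|_p\le M2^{-l\bar s}$.

Let $g_*$ be the smallest candidate in Step 1 that is at least $C_2\varepsilon^{\rho(\theta)}$. By (16) it exists for small $\varepsilon$, and $g_*\le2C_2\varepsilon^{\rho(\theta)}$. Put $j_*=j(g_*)$. Applying (18) at $g=\varepsilon^{\rho(\theta)}$ gives

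$$E_l\le g_*2^{-t(l-j_*)},\qquad j_*\le l\le k_\varepsilon.\tag{19}$$

Hence $g_*$ passes Step 1, and $\hat g\le g_*$. By (10), $\hat g=g_*2^{-c_1(j_*-\hat\jmath)}$ with $c_1=d/(2+\nu/t_0)$. We claim that

$$E_l\le g_*\big\{2^{-c(l-\hat\jmath)}+2k_\varepsilon^{-3}\big\},\qquad\hat\jmath\le l<\hat k.\tag{20}$$

For $l>j_*+(3/t)\log_2k_\varepsilon$ this follows from (19). For the other levels, (6), (10) and (17) give

$$k_\varepsilon\sigma_l\le Ck_\varepsilon^C\varepsilon^22^{j_*(d+\nu)/2}=Ck_\varepsilon^Cg_*2^{-(k(g_*)-j_*)\nu/2}\le g_*k_\varepsilon^{-3}$$

when $\varepsilon$ is small. Since $\hat g$ passes Step 1, $E_l\le\hat g+2k_\varepsilon\sigma_l$. Combining this with (19), we get

$$E_l\le g_*\min\big\{2^{-c_1(j_*-\hat\jmath)},\,2^{-t(l-j_*)_+}\big\}+2g_*k_\varepsilon^{-3}.$$

Bound the minimum by the geometric mean, and use $l-\hat\jmath\le(j_*-\hat\jmath)+(l-j_*)_+$. This proves (20).

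There are at most $k_\varepsilon$ levels, and $\lambda_l^2\le Ck_\varepsilon$ on each. So (20) yields

$$\sum_{\hat\jmath\le l<\hat k}\lambda_l\sqrt{E_l}\le C\sqrt{g_*}.\tag{21}$$

*Power: the last two steps.* For $Z\sim N(w,\varepsilon^2)$ and $\lambda\ge4$,

$$w^2P(|Z|\le\varepsilon\lambda)\le4\lambda^2\min(w^2,\varepsilon^2),\qquad P(|Z|>\varepsilon\lambda)\le2e^{-\lambda^2/8}+\min(w^2/\varepsilon^2,1).$$

The first bound is immediate for $|w|\le2\varepsilon\lambda$, and follows from Chebyshev's inequality otherwise. The second is the Gaussian tail bound for $|w|\le\varepsilon$, and is trivial otherwise.

Let $E''$ denote expectation over $Y''$. By these bounds, (11) and (21),

$$E''\|P_{\hat k}f-P_Af\|_\mu\le C\sum_{\hat\jmath\le l<\hat k}\lambda_l\sqrt{E_l}\le C\sqrt{g_*},$$

$$E''V(A)\le C\varepsilon^22^{\hat\jmath d}+C\sum_{\hat\jmath\le l<\hat k}\big(\varepsilon^22^{ld}e^{-2d(l-\hat\jmath)}+E_l\big)\le C\big(\varepsilon^22^{\hat\jmath d}+g_*\big).$$

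By Markov's inequality, with probability at least $1-\beta/8$ the two random quantities themselves satisfy these bounds, with larger constants.

By (10) and $\hat g\ge\varepsilon^{\rho_1}$,

$$b_0(\hat k)^2\le C\hat g,\qquad\varepsilon_{\hat k}^2\le C\hat g,\qquad\varepsilon_{\hat k}^2\,\varepsilon^22^{\hat\jmath d}\le C\hat g^2 .$$

Hence $\tau(A,\hat k)\le Cg_*$. Finally, $f\in\mathcal B(s_0,p_0,\infty,2^dM_0)$, so (12) gives $\|f-P_{\hat k}f\|_\mu^2\le Cg_*$.

Apply Lemma 4.2 conditionally on $Y',Y''$, with $\delta=\beta/8$. Whenever $\gamma(f)\ge Cg_*$, the Type II error is at most $C/k_\varepsilon+\beta/4$, which is below $\beta/2$ for small $\varepsilon$. This proves (ii). □
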